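# The Price of Independent Mechanisms in Thompson Sampling over Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling over a causal diagram is usually run with a prior under which different c-components are independent. Its Bayesian regret is $\tilde O(\sqrt T)$. We show that its worst-case regret can be almost linear. There is a ten-variable diagram, with sixteen deterministic policies and one variable of cardinality $k\ge100$, on which every such prior that satisfies a mild lower bound on its local mass has worst-case regret at least $T^{1-50/k}$ for all large $T$. This includes the Dirichlet priors over canonical causal models.

The bound extends to every learner that chooses each mechanism from that mechanism's own counts, stays within confidence sets of subpolynomial inflation, and plans in a compatible model that the data have not ruled out. For this class we determine which patterns of confounding are harmful. If the members of each c-component have a common exogenous parent, regret $\tilde O(\sqrt T)$ is attainable. Every other pattern occurs in a diagram where the best attainable regret is $T^{1-\Theta(1/k)}$. Under quantitative versions of the same assumptions, an unconfounded diagram already forces a constant exponential in $k$.

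## 1 Introduction

An agent that knows the causal diagram of its environment can learn one mechanism at a time. A physician, for example, may estimate how a drug changes a set of biomarkers separately from how those biomarkers affect recovery. Bayesian learners express this by giving the mechanisms independent priors [2]. The posterior then factorizes, and Thompson sampling draws each mechanism separately and acts optimally in the assembled model.

Zhang and Bareinboim [1] developed this approach for diagrams with unobserved confounders. Their optimistic algorithm, CAUSAL-UCB\*, has regret $\tilde O(\sqrt T)$ in every environment, but it requires a joint optimization over all mechanisms. Their practical algorithm, CAUSAL-TS\*, samples a canonical structural causal model (SCM) instead. It attains the same rate on average over its prior. One would like both advantages at once. Is there a prior with independent mechanisms under which sampling is as reliable as optimism?

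We show that there is none, provided that the prior is not extremely thin near some model. A treatment is worth trying when its unknown effect on the biomarkers might match what recovery requires. A sampler for the first mechanism does not know what the second requires, and has to guess. Confounding can create a continuum of essentially different guesses.

Our contributions are the following.

1. We prove a worst-case lower bound of $T^{1-50/k}$ on one diagram for all *concentrated modular learners* (Defs. 1 and 2). These include Thompson sampling with any thick prior that has independent c-components (Def. 3). Mild tempering does not help, and neither does choosing the best of $T^{\Omega(k)}$ draws.
2. We give a sound and complete criterion for a pattern of confounding to allow regret $\tilde O(\sqrt T)$ for such learners in every diagram built from that pattern and unconfounded variables.
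3. We show that without confounding the price moves from the exponent to the constant. Both prices have matching upper bounds within this class of learners, up to constants in the exponents.

To our knowledge, earlier lower bounds for Thompson sampling concern particular priors or families of priors. Appendix B discusses them, and Appendix A contains all proofs.

### 1.1 Preliminaries

An SCM has endogenous variables with finite domains $\Omega_V$ and independent exogenous variables with arbitrary domains. A causal diagram $\mathcal G$ specifies the endogenous and exogenous parents of each variable. Every variable has at least one exogenous parent.

A policy scope $\mathcal S$ names the actions and the contexts that each action may use. Replacing the parents of each action by its contexts gives a graph $\mathcal G_{\mathcal S}$, assumed acyclic. We keep only the reward $Y\in[0,1]$ and its ancestors in this graph. We work with a single scope, so our lower bounds apply to the simplest mixed policy scopes of [1].

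The *c-components* $\mathbf C\in\mathbb C$ are the connected classes of non-action variables, where two variables are adjacent if they share an exogenous parent. The *c-factor* $Q[\mathbf C](\mathbf c\mid pa_{\mathbf C})$ is the distribution of $\mathbf C$ when its outside parents are set by intervention. By a c-factor we always mean one generated by an SCM compatible with $\mathcal G$. Distinct components have disjoint exogenous parents, so their c-factors can be chosen separately.

Fix a topological order of $\mathcal G_{\mathcal S}$. The factorization of Tian and Pearl [3] (see also [1, Lem. 1]) reads
$$P(\mathbf v\mid do(\pi))=\prod_{X}\pi(x\mid pa_X)\prod_{\mathbf C\in\mathbb C}Q[\mathbf C],\qquad Q[\mathbf C]=\prod_{V\in\mathbf C}q(v\mid pa_V^+).\tag{1}$$
To obtain $PA_V^+$, take the c-component of $V$ among $V$ and its predecessors, add its parents, and remove $V$. Under every policy, $q(\cdot\mid pa_V^+)$ is the conditional law of $V$ given all its predecessors.

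We call $q(v\mid pa_V^+)$ the *table* of $V$, and a value $pa_V^+$ a *row*. The table has $D_V$ entries, and we put $D_{\mathbf C}=\sum_{V\in\mathbf C}D_V$ and $D=\sum_{\mathbf C}D_{\mathbf C}$. The number of visits to a row before episode $t$ is $n_t(pa_V^+)$, and the empirical table is $\hat q_t$.

In episode $t$ the learner runs a policy $\pi_t$ and observes the endogenous variables. With $\mu_M(\pi)=\mathbb E_M[Y\mid do(\pi)]$, its regret and worst-case regret are
$$\mathrm{Reg}(T,M)=\mathbb E\sum_{t=1}^T\Big(\max_\pi\mu_M(\pi)-\mu_M(\pi_t)\Big),\qquad \mathrm{Reg}(T)=\sup_M\mathrm{Reg}(T,M).$$
The supremum is over SCMs compatible with $\mathcal G$. Learners and priors may depend on $T$.

## 2 Modular Learners

We first isolate the two properties of Thompson sampling that our lower bounds use.

**Definition 1 (Concentration).** A *plug-in learner* selects, in each episode $t$, an SCM $M_t$ compatible with $\mathcal G$ under which the past observations have positive probability. It then runs a policy that is optimal in $M_t$. It has *radii* $\beta_V\ge1$ if, for every true SCM, with probability at least $9/10$ the tables $q_t$ of $M_t$ satisfy
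$$\big\|q_t(\cdot\mid pa_V^+)-q(\cdot\mid pa_V^+)\big\|_{\rm TV}\le\sqrt{\beta_V/n_t(pa_V^+)}\tag{2}$$
for all $t\le T$ and all visited rows. It is *concentrated* if its radii are $T^{o(1)}$ as $T\to\infty$.

The confidence sets of CAUSAL-UCB\* correspond to radii of order $\ln T$.

**Definition 2 (Modularity).** Let $N_t[\mathbf C]$ count the occurrences of each value $(\mathbf c,pa_{\mathbf C})$ before episode $t$. Let $\xi$ be a random seed independent of the environment. A plug-in learner is *$\ell$-modular* if each c-factor $Q_t[\mathbf C]$ of $M_t$ belongs to a list of at most $\ell$ c-factors determined by $N_t[\mathbf C]$ and $\xi$. It is *modular* if $\ell=1$.

The seed may be shared across components and episodes. The selection from the lists may use all the data.

**Definition 3 (Priors).** A prior $\rho$ over SCMs is *modular* if its c-factors are independent. Define
$$\Lambda_{\mathbf C}(T)=\sup_{Q}\ -\ln\rho\big\{Q'[\mathbf C]\ge(1-1/T)\,Q\text{ entrywise}\big\},$$
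where $Q$ ranges over the c-factors of $\mathbf C$. The prior is *thick* if $\Lambda_{\mathbf C}(T)=T^{o(1)}$ for every $\mathbf C$.

Thickness is a weak form of the usual prior mass condition [4]. It allows arbitrary dependence, atoms and hierarchical structure within a component.

**Proposition 1.** *Let $\rho$ be modular with all $\Lambda_{\mathbf C}(T)$ finite, let $\eta\in(0,1]$, and let $T\ge20|\mathbb C|$. Suppose that a learner draws $\ell$ samples of each c-factor from the posterior with likelihood raised to the power $\eta$, selects one per component by any rule, and acts optimally in the resulting model. Then it is an $\ell$-modular plug-in learner with radii*
$$\beta_V=2(D_{\mathbf C}+2)\ln T+1+\eta^{-1}\big(\Lambda_{\mathbf C}(T)+\ln(\ell T^2)\big),\qquad V\in\mathbf C.$$

Thompson sampling is the case $\ell=\eta=1$.

The *canonical prior* of [1] gives each exogenous parent $U$ of $\mathbf C$ a domain of size $d_U=|\Omega_{\mathbf C\cup PA_{\mathbf C}}|$. By [1, Thm. 2], these domains suffice to generate every c-factor. The prior independently draws each $P(U)$ from a Dirichlet distribution and each structural function uniformly.

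**Proposition 2.** *For any fixed Dirichlet parameters, the canonical prior is modular and $\Lambda_{\mathbf C}(T)=O(\ln T)$. If all parameters equal one, a component $\{V\}$ with one exogenous parent has $\Lambda_{\{V\}}(T)\le D_V^2+D_V\ln T$.*

## 3 Regret Lower Bounds

**Definition 4 (Patterns).** The *pattern* of a c-component $\mathbf W$ is the connected bipartite graph between $\mathbf W$ and its exogenous parents. It is *covered* if one exogenous variable is a parent of every member of $\mathbf W$.

Single variables are covered, as is the confounded pair in the instrumental variable diagram. The smallest uncovered pattern is $A_1\leftrightarrow B\leftrightarrow A_2$.

For an uncovered pattern $\mathcal P$ on $\mathbf W$, Lem. 1 singles out a member $B\in\mathbf W$. Table 1 then defines a diagram $\mathcal G_k^{\mathcal P}$. Each variable outside $\mathbf W$ has one private exogenous parent. The unconfounded diagram $\mathcal G_k^0$ is defined in the same way, with $\mathbf W=\{W\}$ and no variable $B$.

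| Variable | Domain | Endogenous parents in $\mathcal G_{\mathcal S}$ |
|---|---|---|
| $C$ | $\{-1,1\}$ | none |
| $R$ | $\{0,1\}$ | none |
| $J$ | $\{1,\dots,k\}$ | none |
| $Z$ | $\{-1,1\}$ | $C$ |
| $X$ (action) | $\{-1,1\}$ | $C,R$ |
| $B$ | $\{0,1\}$ | $C,J$ |
| each other member of $\mathbf W$ | $\{0,1,2\}$ | $C,R,J,X$ |
| $H$ | $\{0,1\}$ | $C,J,\mathbf W$ |
| $Y$ | $\{0,1\}$ | $H,Z,X$ |

*Table 1: The hard diagrams, in topological order, with scope $\mathcal S=\{\langle X,\{C,R\}\rangle\}$.*

These are easy learning problems. For a fixed pattern $D=O(k)$, and CAUSAL-UCB\* has regret $\tilde O(\sqrt{kT})$ [1, Thm. 1]. There are only sixteen deterministic policies, so a bandit algorithm that ignores the diagram has regret $O(\sqrt T)$ [5].

### 3.1 Confounded Diagrams

**Theorem 1.** *Fix an uncovered pattern $\mathcal P$ and $k\ge100$. Every concentrated $\ell$-modular learner on $\mathcal G_k^{\mathcal P}$ with $\ell\le T^{k/12}$ satisfies, for all sufficiently large $T$,*
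$$\mathrm{Reg}(T)\ge T^{1-50/k}\,\ell^{-6/k}.$$

Combining this with Props. 1 and 2 gives the following.

**Corollary 1.** *On these diagrams, Thompson sampling with any thick modular prior has $\mathrm{Reg}(T)\ge T^{1-50/k}$ for all sufficiently large $T$. The same holds with tempering $\eta=T^{-o(1)}$, $\eta\le1$. In particular, it holds for CAUSAL-TS\* with the canonical prior and any fixed Dirichlet parameters.*

The pattern $A_1\leftrightarrow B\leftrightarrow A_2$ shows the idea. Suppose the learner knows that $P(B=1)=1/4$. An untried action is valuable if it makes $A_1=A_2=1$ whenever $B=1$, while keeping each $\alpha_i=P(A_i=1)$ small. Since $A_1$ and $A_2$ are independent, this requires $\alpha_1\alpha_2\ge1/4$.

The best point on this hyperbola depends on the relative costs of $A_1$ and $A_2$. Those costs belong to the mechanism of $H$. With one hyperbola for each value of $J$, a draw made without knowing the costs is within $\Delta$ of the best value with probability $O(\Delta)^{k/2}$.

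### 3.2 Unconfounded Diagrams

Without confounding, the c-factors form a polytope. The sampler then has finitely many extreme points to try, but their number is exponential.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Consider an $\ell$-modular learner on $\mathcal G_k^0$ with radii $\beta_V$, and put $\beta=\ln k+\max_V\beta_V$. If $\beta_Y\le ak$, $\ell\le e^{ak}$ and $k^2\beta/a\le T\le e^{ak}$, then*
$$\mathrm{Reg}(T)\ge aT/(k\beta).$$

For the canonical prior with unit Dirichlet parameters, Props. 1 and 2 give $\beta_Y=O(\ln T)$ and $\beta=O(k^2+k\ln T)$. Thus CAUSAL-TS\* has worst-case regret $\Omega(T/k^3)$ at every horizon from $O(k^4)$ up to $e^{\Omega(k)}$.

## 4 Upper Bounds and a Graphical Criterion

We now give modular learners that match these bounds. Let $L=\ln(2DT^2)$. Let $\mathcal Q_t[\mathbf C]$ be the set of c-factors whose tables satisfy, entrywise in every visited row,
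$$|q-\hat q_t|\le\sqrt{L/n_t},\qquad q\ge\hat q_t/(DT^2).\tag{3}$$
If this set is empty, replace it by the uniform c-factor. For a covered component it is a polytope (Lem. 5).

**Algorithm 1 (LOCAL-SAMPLE).** In each episode $t$:

1. For every $\mathbf C$, form a list of members of $\mathcal Q_t[\mathbf C]$. If all components are covered, list the vertices. Otherwise, divide each coordinate range $[0,1]$ into $g$ equal intervals, and list one member from each grid cube that meets the set.
2. Draw one member of each list, uniformly and independently.
3. Run a policy that is optimal for the drawn c-factors.

**Theorem 3.** *Fix a diagram, a scope and the domains. The following bounds are attained by concentrated learners, with constants that depend on these data.*

*(a) If all c-components are covered, a modular learner has $\mathrm{Reg}(T)=O(\sqrt{T\ln T})$. If all are single variables, its regret is at most $9D^2\,16^D\sqrt{LT}+2$.*

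*(b) In general, a modular learner has $\mathrm{Reg}(T)=O(T^{1-1/(2D+2)}\sqrt{\ln T})$.*

*(c) In general, an $\ell$-modular learner with $\ell=O(T^{D/2})$ has $\mathrm{Reg}(T)=O(\sqrt{T\ln T})$.*

On $\mathcal G_k^{\mathcal P}$, the best regret of a concentrated modular learner is therefore $T^{1-\Theta(1/k)}$. For $k\ge400$, the list size needed to recover $\tilde O(\sqrt T)$ is $T^{\Theta(k)}$, since lists of size $T^{k/24}$ still leave regret $T^{5/8}$. The rest of the model must thus supply $\Theta(k\ln T)$ bits to the confounded component, as many as it takes to write its c-factor down. On $\mathcal G_k^0$, part (a) matches the exponential constant forced by Thm. 2.

**Corollary 2.** *For a pattern $\mathcal P$, consider all problems, with arbitrary finite domains, whose c-components are single variables or have pattern $\mathcal P$. The following are equivalent.*

1. *$\mathcal P$ is covered.*
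2. *Every such problem has a concentrated modular learner with regret $O(\sqrt{T\ln T})$.*
3. *For some $\alpha<1$, every such problem has a concentrated modular learner with regret $O(T^\alpha)$.*

Adding a common exogenous parent to each c-component enlarges the model class and makes every pattern covered. A modular learner can therefore improve from $T^{1-\Theta(1/k)}$ to $\tilde O(\sqrt T)$ by discarding correct causal knowledge, and sampling models that the original diagram excludes.

## 5 Conclusion

Under an uncovered pattern of confounding, a concentrated learner cannot always combine separate sampling of mechanisms, compatibility with the diagram, and worst-case regret $\tilde O(\sqrt T)$. CAUSAL-UCB\* gives up the first property, Alg. 1 on an enlarged diagram gives up the second, and CAUSAL-TS\* gives up the third.

The results have three limits. The hard SCM depends on the horizon, so they do not contradict Bayesian bounds or convergence in a fixed environment. Cor. 2 classifies patterns, and an individual diagram with an uncovered pattern may still be easy. Finally, the learners of Thm. 3 are not posterior samplers and are not claimed to be efficient. We leave open whether a modular prior attains part (a).

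## References

[1] J. Zhang and E. Bareinboim. Online reinforcement learning for mixed policy scopes. *NeurIPS*, 2022.

[2] D. Spiegelhalter and S. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 1990.

[3] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[4] S. Ghosal, J. K. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 2000.

[5] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

[7] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[8] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

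[9] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

[10] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. arXiv:1306.0940.

[11] T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

[12] Y. Lu, A. Meisami, A. Tewari and Z. Yan. Regret analysis of bandit problems with causal background knowledge. arXiv:1910.04938.

[13] M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577.

[14] S. Agrawal and R. Jia. Posterior sampling for reinforcement learning: worst-case regret bounds. arXiv:1705.07041.

[15] D. Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. arXiv:2209.14414.

[16] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

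[17] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806.

[18] J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.

[19] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[20] R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502.

[21] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

[22] M. Sachs, E. Gabriel, R. Evans and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242.

[23] M.-O. Renou et al. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters*, 2019.

## A Proofs

We treat posterior sampling first, then construct the hard instances, and finally derive the lower and upper bounds.

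### A.1 Concentration of Posterior Sampling

*Proof of Prop. 1.* By Eq. (1), the likelihood is a product over components, and the factor for $\mathbf C$ depends on the data only through $N_t[\mathbf C]$. The tempered posterior of a modular prior is therefore a product. Its draws for $\mathbf C$ can be generated from $N_t[\mathbf C]$ and a seed, and they have positive likelihood almost surely. It remains to verify Eq. (2).

Fix $\mathbf C$ and $t\le T$. Let $\mathcal L(q')$ be the likelihood factor of any family $q'$ of tables for $\mathbf C$, and put
$$\Gamma(q')=\ln\frac{\mathcal L(\hat q_t)}{\mathcal L(q')}=\sum_{V\in\mathbf C}\sum_{pa_V^+}n_t(pa_V^+)\,\mathrm{KL}\big(\hat q_t(\cdot\mid pa_V^+)\,\big\|\,q'(\cdot\mid pa_V^+)\big).$$
Let $q$ be the true tables. For fixed $q'$, the ratio $\mathcal L(q')/\mathcal L(q)$ has expectation at most one. The empirical tables take at most $T^{D_{\mathbf C}}$ values, so $\mathbb E e^{\Gamma(q)}\le T^{D_{\mathbf C}}$. Hence $\Gamma(q)\le(D_{\mathbf C}+2)\ln T$ except with probability $T^{-2}$.

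If $Q'\ge(1-1/T)Q$, then $\Gamma(q')\le\Gamma(q)+1$. The posterior has density proportional to $e^{-\eta\Gamma}$ with respect to $\rho$. It therefore gives the set $\{\Gamma>y\}$ mass at most
$$\exp\big(\Lambda_{\mathbf C}(T)+\eta(\Gamma(q)+1-y)\big).$$
This equals $1/(\ell T^2)$ at $y=\Gamma(q)+1+\eta^{-1}(\Lambda_{\mathbf C}(T)+\ln(\ell T^2))$.

By Pinsker's inequality and the triangle inequality, every row satisfies $n_t\|q'-q\|_{\rm TV}^2\le\Gamma(q')+\Gamma(q)$. A union bound over episodes, draws and components gives the stated radii, with failure probability at most $2|\mathbb C|/T\le1/10$. ∎

*Proof of Prop. 2.* Distinct components have disjoint parameters, so the prior is modular.

Represent a c-factor $Q$ by structural functions and probability vectors $\theta_U$ on the canonical domains. Let $u$ be the number of exogenous parents of $\mathbf C$, and put $r=1/(uT)$. Keeping the functions and taking $\theta'_U\ge(1-r)\theta_U$ for all $U$ gives $Q'\ge(1-1/T)Q$. The functions have a fixed positive prior probability.

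The set of admissible $\theta'_U$ is a translate of the simplex scaled by $r$, and has uniform measure $r^{d_U-1}$. It contains a copy scaled by $r/2$ on which every coordinate is at least $r/(2d_U)$. There, any fixed Dirichlet density is at least a constant times a fixed power of $r$. Thus $\Lambda_{\mathbf C}(T)=O(\ln T)$.

For a single variable, $d_U=D_V$ and there are at most $e^{D_V^2}$ structural functions. With unit parameters the Dirichlet distribution is uniform, which gives the last assertion. ∎

### A.2 Hard Instances

**Lemma 1.** *An uncovered pattern contains distinct variables $B,A_1,\dots,A_m$, with $m\ge2$, that have no common exogenous parent, and distinct exogenous variables $U_1,\dots,U_m$ such that $U_i$ is a parent of $B$ and of every $A_l$ with $l\ne i$.*

*Proof.* Call a set *shared* if its members have a common exogenous parent. The pattern is connected and uncovered, so two distinct maximal shared sets $\mathbf E_1,\mathbf E_2$ intersect. Choose $B$ in their intersection.

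The union $\mathbf E_1\cup\mathbf E_2$ is not shared. Let $\{A_1,\dots,A_m\}$ be a minimal subset of $(\mathbf E_1\cup\mathbf E_2)\setminus\{B\}$ whose union with $\{B\}$ is not shared. Each $\{B,A_i\}$ is shared, so $m\ge2$. Minimality provides the $U_i$. They are distinct because $U_i$ is not a parent of $A_i$. ∎

Our instances use a random *key* $s$, a payoff $f(s,\mathbf w)\in[0,1]$, and a *target law* for $\mathbf W$. Under the target law, the expected payoff is a constant $F^*\in[1/2,1]$.

**Unconfounded case.** The key is uniform on $\{0,1\}$, and $f(s,w)=\mathbb 1\{w=s\}$. The target law sets $W=s$, so $F^*=1$.

**Confounded case.** The key is uniform on $[1,2]$. Put $b_0=2^{-m}$ and $(\lambda_1,\dots,\lambda_m)=(s,1/s,1,\dots,1)$. Define
$$\psi(s,\mathbf w)=b\prod_{i=1}^m\mathbb 1\{a_i=1\}-\frac1{4m}\sum_{i=1}^m\lambda_i\mathbb 1\{a_i=1\},\qquad f=\mathbb 1\{a_1\ne2\}\,\frac{1+\psi}{2}.$$
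Since $|\psi|\le1$, we have $0\le f\le(1+\psi)/2\le1$.

Let $U_i$ carry a uniform variable $\zeta_i\in[0,1]$, and put $\chi_i=\mathbb 1\{\zeta_i\le\lambda_i/2\}$. The target law sets
$$B=\prod_i\chi_i,\qquad A_i=\prod_{l\ne i}\chi_l,\tag{4}$$
and sets the remaining members of $\mathbf W$ to zero. Lem. 1 makes these equations compatible with the pattern. We have $P(B=1)=b_0$ and $\lambda_iP(A_i=1)=2b_0$, and $B=1$ implies that all $A_i=1$. Thus $\mathbb E\psi=b_0/2$ and $F^*=1/2+b_0/4$.

The next lemma says that a mechanism can be nearly optimal only for keys close to a single value.

**Lemma 2.** *Take any SCM compatible with $\mathcal G_k^{\mathcal P}$ and fix the outside parents of $\mathbf W$. There is a real number $\sigma$ such that, for every $s\in[1,2]$,*
$$\mathbb Ef(s,\mathbf W)\le F^*+|P(B=1)-b_0|-\kappa(s-\sigma)^2,\qquad\kappa=b_0^m/(16m).$$

*Proof.* We use Finner's inequality [6] in the following form. Suppose that events $E_1,\dots,E_m$ are functions of independent variables, and that each variable enters at most $m-1$ of the events. Then $P(\bigcap_iE_i)\le\prod_iP(E_i)^{1/(m-1)}$.

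Condition on all exogenous variables that are not parents of $B$. This leaves $P(B=1)$ unchanged. By Lem. 1, each remaining exogenous variable enters at most $m-1$ of the $A_i$. Let $\alpha_i$ be the conditional probability that $A_i=1$, and let $\bar\alpha=(\prod_i\alpha_i)^{1/m}$. Then
$$P(B=A_1=\dots=A_m=1)\le\min\{P(B=1),\bar\alpha^{m/(m-1)}\}\le|P(B=1)-b_0|+\min\{b_0,\bar\alpha/2\}.$$
The last step uses $\bar\alpha^{1/(m-1)}\le1/2$ whenever $\bar\alpha\le2b_0$.

Put $\tau_s=(\sqrt{s\alpha_1}-\sqrt{\alpha_2/s})^2$. The AM–GM inequality gives
$$\sum_i\lambda_i\alpha_i=\tau_s+2\sqrt{\alpha_1\alpha_2}+\sum_{i\ge3}\alpha_i\ge\tau_s+m\bar\alpha.$$
Since $\min\{b_0,\bar\alpha/2\}-\bar\alpha/4=b_0/2-|\bar\alpha-2b_0|/4$, the conditional expectation of $\psi$ is at most
$$\frac{b_0}{2}+|P(B=1)-b_0|-\Big(\frac{|\bar\alpha-2b_0|}{4}+\frac{\tau_s}{4m}\Big).$$

We bound the bracket in two cases.

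- If $\bar\alpha\ge b_0$, then $\alpha_1\ge b_0^m$. With $\sigma'=\sqrt{\alpha_2/\alpha_1}$ we get $\tau_s=\alpha_1(s-\sigma')^2/s\ge b_0^m(s-\sigma')^2/2$.
- If $\bar\alpha<b_0$, the bracket is at least $b_0/4$, and we take $\sigma'=1$.

In both cases the bracket is at least $2\kappa(s-\sigma')^2$, and $\sigma'$ is bounded and does not depend on $s$. Average over the conditioning, and apply Jensen's inequality with $\sigma=\mathbb E\sigma'$. The claim follows from $f\le(1+\psi)/2$. ∎

**The SCM $M_{\mathbf s}$.** Fix $0<\Delta\le1/16$ and $0<p\le1/2$, and put $\theta=F^*-\Delta$. Draw independent keys $s_{cj}$ for $c=\pm1$ and $j\le k$, and write $\mathbf s_c=(s_{cj})_j$. The variables $C$ and $J$ are uniform, $P(R=1)=p$, and
$$P(Z=c\mid c)=\tfrac34,\quad P(H=1\mid c,j,\mathbf w)=\tfrac14+\tfrac12f(s_{cj},\mathbf w),\quad P(Y=1\mid h,z,x)=\tfrac14(1+2h+\theta zx).$$

The variable $B$, when present, always follows Eq. (4) with key $s_{cj}$. The other members of $\mathbf W$ depend on the *cell* $(c,r,x)$:

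- In the cells $(c,0,x)$, they are uniform and independent of each other and of $B$. Each uses a separate coordinate of one of its exogenous parents.
- In the cell $(c,1,c)$, they all equal $2$.
- In the cell $(c,1,-c)$, they follow the target law with key $s_{cj}$.

The law of $(J,\mathbf W)$ thus depends on $\mathbf s_c$ only in the cell $(c,1,-c)$.

For any c-factor $Q$ of $\mathbf W$, put
$$F_Q(c,r,x)=\frac1k\sum_{j,\mathbf w}Q(\mathbf w\mid c,r,j,x)\,f(s_{cj},\mathbf w)\ge0.$$
For the true c-factor,
$$F(c,0,x)\le3/8,\qquad F(c,1,c)=0,\qquad F(c,1,-c)=F^*.\tag{5}$$
The first value is $1/3$ in the unconfounded case, and at most $\frac12(\frac23+\frac{b_0}3)\le\frac38$ in the confounded case.

If $Q$ is combined with the true tables of $J,Z,H,Y$, the expected reward in a cell is
$$\tfrac14\big(\tfrac32+F_Q(c,r,x)+\theta cx/2\big).\tag{6}$$
By Eq. (5), playing $x=c$ in the rare context $(C,R)=(c,1)$ therefore loses $\Delta/4$ in $M_{\mathbf s}$.

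Let $e_c(Q)=\max_j|Q(B=1\mid c,j)-b_0|$, with $e_c=0$ in the unconfounded case. We say that $Q$ *matches* $\mathbf s_c$ if
$$F_Q(c,1,-c)>F^*-2\Delta+e_c(Q).$$
Let $\delta$ be the supremum, over $c$ and fixed $Q$, of the probability that $Q$ matches the random $\mathbf s_c$.

**Lemma 3.** *In the confounded case, $\delta\le(4\pi e\Delta/\kappa)^{k/2}$. In the unconfounded case with $\Delta=1/16$, $\delta\le e^{-k/4}$.*

*Proof.* In the confounded case, apply Lem. 2 to each $j$. A match forces $\sum_j(s_{cj}-\sigma_j)^2<2k\Delta/\kappa$, where the $\sigma_j$ do not depend on the keys. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$, and $\mathbf s_c$ is uniform on a unit cube.

In the unconfounded case, $F_Q(c,1,-c)$ is an average of $k$ independent variables in $[0,1]$ with means at most $1/2$. By Hoeffding's inequality, it exceeds $7/8$ with probability at most $e^{-9k/32}$. ∎

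### A.3 Regret Lower Bounds

Both lower bounds follow from one lemma. The learner's actions depend on the keys, so the data of $\mathbf W$ are not independent of them. The proof shows that the counts reveal too little for this to matter.

**Lemma 4.** *There is a constant $K$, depending only on $|\mathbf W|$, for which the following holds. Consider an $\ell$-modular learner on $\mathcal G_k^{\mathcal P}$ or $\mathcal G_k^0$ with radii $\beta_V$. Let $0<\Delta\le1/16$, $\beta=\ln k+\max_V\beta_V$, and*
$$n_0=\lceil K\beta_Y\rceil,\qquad n_1=\lceil Kk\beta/\Delta^2\rceil,\qquad\nu=\binom{n_0+k|\Omega_{\mathbf W}|}{n_0}.$$
*If $\ell T^7\nu\delta\le1/100$ and $T\ge10^5n_0n_1$, then $\mathrm{Reg}(T)\ge\Delta T/(10^5n_1)$.*

*Proof.* Set $p=1/(1000n_1)$ and run the learner in $M_{\mathbf s}$ with random keys. It suffices to bound the regret averaged over $\mathbf s$.

Write $Q_t=Q_t[\mathbf W]$. Let $I_c(t)$ be the number of visits to the cell $(c,1,-c)$ in the first $t$ episodes. Let $\tau$ be the first episode at which $\min_cI_c=n_0$, if there is one. We define five events.

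**Event $\mathcal E_1$.** Eq. (2) holds. This has probability at least $0.9$.

**Event $\mathcal E_2$.** With $\gamma=6^{-|\mathbf W|}/8$, the following hold whenever the episodes in question occur.

- Among the first $n_1$ episodes, each row of $J,Z,H,B$ is visited at least $\gamma n_1/k$ times.
- For each $x$ and $n\in\{n_0,n_1\}$, among the first $n$ plays of $x$, each row $(h,z,x)$ of $Y$ is visited at least $n/32$ times.
- For each $c$, among the first $n_1$ visits to $(c,0,-c)$, each value of $(J,\mathbf W)$ occurs at least $\gamma n_1/k$ times.

In each item, the conditional probability of a visit at each trial is at least twice the required frequency, whatever the learner does. There are $O(k)$ conditions with required count $\gamma n_1/k$, and sixteen others. Chernoff bounds give $P(\mathcal E_2)\ge0.99$ for large $K$.

Put $\varepsilon=\Delta/64$. For large $K$, the event $\mathcal E_1\cap\mathcal E_2$ implies the following.

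- **(i)** After episode $n_1$, all selected rows of $J,Z,H,B$ are within $\varepsilon$ of the truth in total variation.
- **(ii)** All selected rows of $Y$ are within $1/1000$ once both actions have been played $n_0$ times, and within $\varepsilon$ once both have been played $n_1$ times.
- **(iii)** Once $(c,0,-c)$ has been visited $n_1$ times, $F_{Q_t}(c,0,-c)\le3/8+1/100$.

**Event $\mathcal E_3$.** We have $R=0$ in the first $n_1$ episodes. If $\tau$ exists, we also have $R=0$ throughout the window $(\tau,\tau+8n_1]$, and each value of $C$ occurs there at least $2n_1$ times. (Extend the sequence of contexts beyond $T$ if necessary.) Since $\tau$ is a stopping time and contexts are i.i.d., the failure probability is at most $9n_1p+2e^{-n_1}\le0.01$.

**Event $\mathcal E_4$.** Each context $(c,1)$ occurs at least $pT/4$ times. Since $pT\ge100n_0$, the failure probability is at most $2e^{-pT/16}\le0.01$.

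**Event $\mathcal E_5$.** For both $c$ and all $t\le T$ with $I_c(t-1)=n_0$, the c-factor $Q_t$ does not match $\mathbf s_c$.

**Claim 1.** $P(\mathcal E_5)\ge0.98$.

The policy does not observe $J$. We may therefore generate the data using eight independent tapes, one per cell. Each tape holds i.i.d. copies of $(J,\mathbf W)$ from the law in that cell, and each visit reads the next entry.

Fix $c$. Condition on $\xi$ and on the seven tapes other than that of $(c,1,-c)$. These are jointly independent of $\mathbf s_c$.

If $I_c(t-1)=n_0$, then $N_t[\mathbf W]$ is determined by the positions on these seven tapes and by the histogram of $n_0$ values from the eighth. There are at most $T^7\nu$ possibilities. By Def. 2, all the corresponding $Q_t$ lie in one set of at most $\ell T^7\nu$ c-factors. This set is fixed by the conditioning, and each member matches $\mathbf s_c$ with probability at most $\delta$. A union bound over the set and over $c$ proves the claim.

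**Claim 2.** On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\cap\mathcal E_5$, we have $\min_cI_c(T)\le n_0$.

We may assume that $\tau$ exists. Then $\tau>n_1$ by $\mathcal E_3$. Nothing remains to prove if the window reaches $T$, since it contains no rare context.

Let $v_t(c,r,x)$ be the expected reward of a cell in $M_t$. Suppose that all selected rows of $J,Z,H,Y$ are within $\epsilon$ of the truth. Replacing these four tables one at a time changes $v_t$ by at most $4\epsilon$. Eq. (6) and $F_{Q_t}\ge0$ then give
$$4\big(v_t(c,r,c)-v_t(c,r,-c)\big)\ge\theta-F_{Q_t}(c,r,-c)-32\epsilon.\tag{7}$$
A context that has already been observed has positive probability in $M_t$. In such a context, the learner plays $c$ whenever the right side of Eq. (7) is positive.

After $\tau$, both actions have been played $n_0$ times. By (i) and (ii), Eq. (7) applies with $\epsilon=1/1000$. Once $(c,0,-c)$ has $n_1$ visits, (iii) shows that its right side for $r=0$ is at least
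$$7/16-3/8-1/100-32/1000>0.$$
So action $-c$ is played in context $(c,0)$ at most $n_1$ times during the window. This context occurs at least $2n_1$ times there, so action $c$ is played at least $n_1$ times. This holds for both $c$. After the window, Eq. (7) therefore applies with $\epsilon=\varepsilon$.

Choose $c$ with $I_c(\tau)=n_0$. This count does not change during the window. In any later episode with $I_c(t-1)=n_0$, the event $\mathcal E_5$ and (i) give
$$F_{Q_t}(c,1,-c)\le F^*-2\Delta+\varepsilon.$$
The right side of Eq. (7) for $r=1$ is then at least $\Delta-33\varepsilon>0$. The learner plays $c$ in context $(c,1)$, and by induction $I_c$ never increases again. This proves the claim.

All five events hold together with probability greater than $1/2$. When they do, the learner plays $c$ in some context $(c,1)$ at least $pT/4-n_0\ge pT/5$ times. Regret is the expected sum of the losses in the realized contexts, and each of these plays loses $\Delta/4$. The average regret is thus at least $\Delta pT/40\ge\Delta T/(10^5n_1)$. ∎

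*Proof of Thm. 1.* Set $\Delta=(\ell T^8)^{-2/k}$, which tends to zero. Here $k$ and the pattern are fixed. Concentration gives
$$n_0=T^{o(1)},\qquad n_1=T^{o(1)}\Delta^{-2},\qquad\nu\le(n_0+1)^{k|\Omega_{\mathbf W}|}=T^{o(1)}.$$
By Lem. 3, $\ell T^7\nu\delta\le(4\pi e/\kappa)^{k/2}\nu/T$, which tends to zero. Since $\ell\le T^{k/12}$ and $k\ge100$, we have $\Delta^{-2}\le T^{1/3+32/k}\le T^{2/3}$. Hence $T\ge10^5n_0n_1$ for large $T$. Lem. 4 now gives
$$\mathrm{Reg}(T)\ge T^{1-o(1)}\Delta^3=T^{1-48/k-o(1)}\ell^{-6/k},$$
which exceeds the stated bound for large $T$. ∎

*Proof of Thm. 2.* Take $\Delta=1/16$. The constant $K$ is now absolute. We have $n_0\le2Kak$ and $n_1\le512Kk\beta$, and $k\ge1/a$ because $\beta_Y\ge1$. For small $a$,
$$\nu\le(4ek/n_0)^{n_0}\le e^{k/16},\qquad\ell T^7\nu\delta\le e^{8ak+k/16-k/4}\le1/100.$$
Decreasing $a$ if necessary, we also have $10^5n_0n_1\le k^2\beta/a\le T$ and $\Delta/(10^5n_1)\ge a/(k\beta)$. Lem. 4 gives the result. ∎

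### A.4 Regret of LOCAL-SAMPLE

**Lemma 5.** *For a covered component, $\mathcal Q_t[\mathbf C]$ is a polytope whose number of vertices is bounded independently of $T$ and the data. For a single variable $V$, it has at most $16^{D_V}$ vertices.*

*Proof.* Every c-factor is a mixture of the finitely many deterministic c-factors. Conversely, a common exogenous parent can select among these with any probabilities. The c-factors of a covered component thus form a fixed polytope.

Let $Q_{\preceq V}$ be the sum of $Q[\mathbf C]$ over the members of $\mathbf C$ after $V$, and let $Q_{\prec V}=\sum_vQ_{\preceq V}$. Both are linear in $Q[\mathbf C]$, and $Q_{\preceq V}=q(v\mid pa_V^+)Q_{\prec V}$. Multiplying Eq. (3) by $Q_{\prec V}$ gives a bounded number of linear inequalities.

These inequalities also imply Eq. (3). Indeed, by induction along the order, the second condition makes $Q_{\prec V}$ positive at every observed configuration, so we may divide by it.

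A polytope defined by $h$ inequalities has at most $2^h$ vertices. For a single variable, $4D_V$ inequalities suffice, including nonnegativity. ∎

*Proof of Thm. 3.* The lists depend only on the counts of their own component, and their members give the data positive probability.

Successive observations in a row are i.i.d. Apply Hoeffding's inequality to the first condition of Eq. (3) and Markov's inequality to the second. A union bound over $D$ entries and $T$ sample sizes shows that the true c-factors always lie in the sets $\mathcal Q_t$, except with probability $2/T$. For $T\ge20$, the learner therefore has radii $D^2L$ and is concentrated.

Let $\mu$ be the true value function and $\mu^*$ its maximum. Define
$$w_t(\pi)=\sum_V\mathbb E\Big[\min\Big\{1,\sqrt{D^2L/n_t(PA_V^+)}\Big\}\ \Big|\ do(\pi)\Big],$$
where the counts are held fixed and the expectation is under the true SCM. Each row contributes at most $1+2D\sqrt{LT}$ over all its visits. Hence
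$$\mathbb E\sum_{t\le T}w_t(\pi_t)\le3D^2\sqrt{LT}.\tag{8}$$

Fix a history at which the true c-factors lie in $\mathcal Q_t$. Replacing tables one at a time shows that every combination $Q$ from the lists satisfies $|\mu_Q(\pi)-\mu(\pi)|\le w_t(\pi)$.

Suppose that there are at most $N$ combinations, and that one of them has optimal value at least $\mu^*-\epsilon$. We use the argument of [7, 8]. Let $\underline Q$ be the combination with the smallest optimal value $\underline\mu$, and let $Q_t$ be the drawn combination. Averaging over the draw,
$$\frac{\mu^*-\epsilon-\underline\mu}{N}\le\mathbb E_t\big[\mu_{Q_t}(\pi_t)-\underline\mu\big]\le\mathbb E_t\big[\mu_{Q_t}(\pi_t)-\mu_{\underline Q}(\pi_t)\big]\le2\,\mathbb E_tw_t(\pi_t).$$
Also $\mu^*-\mu(\pi_t)\le\mu^*-\underline\mu+w_t(\pi_t)$. With Eq. (8), this yields
$$\mathrm{Reg}(T)\le\epsilon T+9ND^2\sqrt{LT}+2.\tag{9}$$

(a) The value of a fixed policy is linear in each c-factor. Starting from the truth and its optimal policy, we can replace each c-factor in turn by a vertex without lowering the value. Thus $\epsilon=0$, and Lem. 5 bounds $N$. For single variables, $N\le16^D$.

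(b) Use the grid lists. The c-factors have at most $D$ entries in total, because the table of the last variable of $\mathbf C$ has as many entries as $Q[\mathbf C]$. Hence $N\le g^D$. Policy values are uniformly Lipschitz in the c-factors. The combination that shares its grid cubes with the truth therefore gives $\epsilon=O(1/g)$. Take $g=\lceil T^{1/(2D+2)}\rceil$ in Eq. (9).

(c) Use the grid lists with $g=\lceil\sqrt T\rceil$, and select the combination with the largest optimal value. Then $\mu^*-\mu(\pi_t)\le O(1/g)+w_t(\pi_t)$, and Eq. (8) gives the bound. ∎

*Proof of Cor. 2.* Thm. 3(a) shows that 1 implies 2, and 2 implies 3. If $\mathcal P$ is uncovered, Thm. 1 with $k>\max\{100,50/(1-\alpha)\}$ contradicts 3. ∎

## B Related Work on Posterior Sampling

Bayesian regret bounds for posterior sampling under general priors go back to [9, 10], and [11] is a recent treatment for Markov decision processes. Causal versions appear in [12, 1, 13]. These bounds average over the prior.

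Worst-case guarantees have usually required a change to the sampler. One approach inflates the posterior or takes several draws [7, 8, 14, 15]. Another favors models with a high optimal value [16] or optimizes the belief in every round [17]. In a causal model, the second approach couples the mechanisms, so it lies outside Def. 2.

Several negative results concern specific priors. Honda and Takemura [18] found polynomial regret for some noninformative priors in Gaussian bandits. Hamidi and Bayati [19], for Gaussian priors in linear bandits, and Zhang and Combes [20], for independent Beta priors in combinatorial bandits, showed that regret can stay linear for a time exponential in the dimension. These two papers are the closest precedents for Thm. 2. The observation that a random draw rarely aligns with a given direction is already central in [19].

Robins and Ritov [21] showed that independent priors on two mechanisms can obstruct uniformly consistent Bayesian estimation in high dimensions. Their argument motivated ours. The linear structure of covered components underlies canonical models and is developed in [22]. Finner's inequality was used to constrain networks of independent sources in [23].

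Thm. 1 goes beyond these results in three respects. First, it applies at once to all thick modular priors, including their mildly tempered and multi-draw variants, and to concentrated modular learners that use no prior. Second, it worsens the exponent of $T$ in a fixed finite model, so the failure is not an initial phase that a longer horizon removes. Third, with Thm. 3 it identifies exactly which patterns of confounding can cause this failure.
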